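# ON THE ERROR OF MINIMAL VARIANCE DISCRIMINANTS: A PROOF BY CHEBYSHEV'S INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

L. K. Jones constructed a two-class discriminant from marginal moments, choosing its coefficients by means of normal tables. His concluding theorem bounds its error asymptotically by the Bayes error of an independent and identically distributed subsequence of the coordinates. The argument outlined for it uses a central limit theorem for dependent variables, an optimality property of the construction, and polynomial approximation of a log-likelihood ratio.

We give a short proof which needs none of these. If the moments are known exactly and $k$ terms of the subsequence are observed, the error is $O(1/k)$, uniformly in every polynomial degree for which the construction is defined. Jones's dependence and "smallness" hypotheses are not needed. The same lemma proves his companion theorem on marginal log-likelihood ratios, under finite dependence and an explicit form of the smallness condition. In both theorems the comparison with the Bayes error holds up to an additive $o(1)$, and examples show that this term cannot be dropped.

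## CONTENTS

I. Introduction
II. The Minimal Variance Solution
III. Discriminants Built from Marginal Moments
IV. Discriminants Built from Marginal Densities
V. The Comparison with the Bayes Error
References

## I. INTRODUCTION

Let $X=(x_1,\dots,x_d)$ be drawn from one of two classes $\omega_1,\omega_2$, with fixed positive probabilities $\alpha_1,\alpha_2$. Write $E_h$ and $\mathrm{Var}_h$ for mean and variance under $\omega_h$. When the joint densities are unavailable, one may choose a function $f_i$ of each coordinate and classify by the size of

$$D(X)=\sum_{i=1}^d a_i f_i(x_i).$$

Jones [1] selects the coefficients and the threshold by computing the error as though $D$ were normal in each class. How large is the actual error of the resulting rule?

His answer is the pair of theorems with which [1] ends. We take the last of them, Theorem 4, as the main theorem, since it is the error guarantee for a discriminant built from moments alone.¹ It assumes that:

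- the $x_i$ are uniformly bounded and finitely dependent;
- some subsequence is independent and identically distributed (i.i.d.);
- the $f_i$ are certain polynomials of large degree;
- the $a_i$ are small enough for a central limit theorem to apply.

The conclusion is that, for large $d$, the error of $D$ becomes bounded by the Bayes error $B_k$ of the $k$ observed terms of the subsequence. This has to mean

$$\mathrm{err}(D)\le B_k+o(1), \tag{1}$$

because the inequality is false without the last term (Section V). Theorem 3 of [1] draws the same conclusion when the $f_i$ are marginal log-likelihood ratios and the subsequence is only independent.

The only earlier arguments we know for these theorems are the outlines in [1]. They use Chen's central limit theorem [2] to identify the computed error with the actual error. They then argue that $D$ is optimal among discriminants with small coefficients. For the main theorem they also approximate the log-likelihood ratio by polynomials and compare the resulting errors.

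All three steps can be omitted. If the computed error is small, the threshold lies many standard deviations from both class means, so the actual error is small whatever the distributions. Section II makes this precise, and Section III obtains the main theorem by applying it twice. Section IV treats the companion theorem.

The ingredients are classical. Minimizing weighted sums of class variances goes back to Anderson and Bahadur [3] and Peterson and Mattson [4]. Chebyshev-type error bounds for linear rules, and their relation to the normal error formula, appear in Lanckriet et al. [5]. What is offered here is their use in place of the limit theory of [1].

¹ Theorem 1 of [1], on the Gaussian discriminant $G$, plays no part in this proof, and we claim nothing new about it. It follows from the standard moment-matching device [6]. Let $n_h$ be the normal density with the mean and covariance of $\omega_h$. Since $G=\ln(n_1/n_2)$ is quadratic, $E_1G=\int n_1\ln(n_1/n_2)\ge\int(n_1-n_2)=0$. By symmetry $E_2G\le0$.

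## II. THE MINIMAL VARIANCE SOLUTION

Call a discriminant $L$ *normalized* if $E_2L-E_1L=1$. Let $\sigma_1,\sigma_2$ be its standard deviations in the two classes, and put $V(L)=\sigma_1^2+\sigma_2^2$. The rule with threshold $c$ chooses $\omega_2$ when $L-E_1L>c$, and $\omega_1$ otherwise. Its *nominal error*, the one found from normal tables, is

$$N(L,c)=\alpha_1P(\sigma_1Z>c)+\alpha_2P(1+\sigma_2Z\le c),$$

where $Z$ is standard normal. Its actual probability of error is denoted by $\mathrm{err}(L)$.

**Def. 1** ([1], Section III, procedure (a))**:** Consider a finite-dimensional linear space of discriminants with finite variances. The *candidates* are the stationary points of $\beta\sigma_1^2+(1-|\beta|)\sigma_2^2$ on its normalized members, for $-1\le\beta\le1$. A *minimal variance solution* is a candidate $D$, together with a threshold $c$, of least nominal error.

The function $V$ is a nonnegative quadratic, so it has a minimizer $L_*$ among the normalized members. This is a candidate, with $\beta=1/2$. Therefore

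$$N(D,c)\le N(L_*,1/2). \tag{2}$$

We use nothing else about $D$. Thus the solution need not be unique, and any normalized rule satisfying (2) may take its place.²

Fix $v_0>0$ so small that $e^{-1/(72v_0)}<\alpha$, where $\alpha=\min(\alpha_1,\alpha_2)$.

**Lemma.** Suppose $0<v\le v_0$ and the space contains a normalized $L$ with $V(L)\le v$. Then

$$V(D)\le 9v\qquad\text{and}\qquad \mathrm{err}(D)\le 9v .$$

**Proof:** Put $\varepsilon=3\sqrt v$ and $T(z)=P(Z>z)$. Shifting the variable of integration gives $T(x+y)\le e^{-y^2/2}T(x)$ for $x,y\ge0$. Both standard deviations of $L_*$ are at most $\sqrt v$, so by (2)

$$N(D,c)\le T\Big(\frac1\varepsilon+\frac1{2\varepsilon}\Big)\le e^{-1/(72v)}\,T(1/\varepsilon)<\alpha\,T(1/\varepsilon).$$

It follows that the standard deviations of $D$ satisfy

$$\sigma_1\le\varepsilon c,\qquad \sigma_2\le\varepsilon(1-c). \tag{3}$$

Indeed, if the first inequality failed, $Z>1/\varepsilon$ would imply $\sigma_1Z>c$. If the second failed, $Z<-1/\varepsilon$ would imply $1+\sigma_2Z\le c$. Either would give $N(D,c)\ge\alpha T(1/\varepsilon)$.

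Adding the inequalities (3) gives $V(D)\le(\sigma_1+\sigma_2)^2\le\varepsilon^2$. By (3) and Chebyshev's inequality, the actual error in a class with $\sigma_h>0$ is at most $\varepsilon^2$. In a class with $\sigma_h=0$ the actual and nominal errors coincide and equal $0$ or $1$, and $N(D,c)<\alpha$ excludes $1$. This proves the lemma.

² If the final choice of candidate and threshold minimizes the actual error instead, Chebyshev's inequality for $(L_*,1/2)$ gives $\mathrm{err}(D)\le4v$ at once. As in the theorems of [1], all moments here are exact; sampling error is not considered.

## III. DISCRIMINANTS BUILT FROM MARGINAL MOMENTS

Let $x$ be a real random variable with finite moments in both classes. Let $y_1,\dots,y_k$ be independent copies of $x$, all from the same class.

**Def. 2** ([1], Def. 4)**:** Consider the space of averages $k^{-1}\sum_{s=1}^k g(y_s)$, where $g(y)=\sum_{j=1}^Q c_jy^j$. If $k^{-1}\sum_s f(y_s)$ is a minimal variance solution in this space, $f$ is called an *m.m.m.v. (minimal marginal moment variance) function* of $x$ of degree $(k,Q)$.

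A normalized member exists only if some moment of order at most $Q$ differs between the classes. Let $q$ be the least order of such a moment, so that the definition requires $Q\ge q$. Put

$$\delta=E_2x^q-E_1x^q\ne0,$$

and fix any $w>0$ with $V(x^q/\delta)\le w$.

**Theorem 1.** Suppose that in each class $x_{i_1},x_{i_2},\dots$ are independent copies of $x$. Let $i_k\le d<i_{k+1}$ and $Q\ge q$. For $s\le k$, let $f_{i_s}$ be an m.m.m.v. function of $x$ of degree $(k,Q)$. The other $f_i$ may be any functions with finite variances. Let $D$ be a minimal variance solution in the span of $f_1(x_1),\dots,f_d(x_d)$. If $k\ge 9w/v_0$, then

$$\mathrm{err}(D)\le \frac{81\,w}{k}.$$

In particular (1) holds as $d\to\infty$, uniformly in $Q\ge q$.

**Proof:** The space in Def. 2 contains the normalized average $k^{-1}\sum_s y_s^q/\delta$, for which $V\le w/k$. By the lemma, an m.m.m.v. function $f$ satisfies

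$$\frac{V(f(x))}{k}=V\Big(\frac1k\sum_{s=1}^k f(y_s)\Big)\le\frac{9w}{k}.$$

Hence the span of the $f_i(x_i)$ contains the normalized discriminant $k^{-1}\sum_s f_{i_s}(x_{i_s})$, for which $V\le9w/k$ by independence. A second application of the lemma gives $\mathrm{err}(D)\le81w/k$. This proves the theorem.

Theorem 1 contains Theorem 4 of [1]. The coordinates outside the subsequence may depend on one another, and on the subsequence, in any way. No condition is placed on the coefficients. The degree $Q$ may be fixed or may grow with $d$, and the construction of $D$ does not require the subsequence to be known.

## IV. DISCRIMINANTS BUILT FROM MARGINAL DENSITIES

Now let $f_i=\ln(p_2^i/p_1^i)$, where $p_h^i$ is the density of $x_i$ in class $\omega_h$. As the construction in [1] requires, assume that $f_i$ has finite variance in both classes and that $b_i=E_2f_i-E_1f_i\ne0$.

Finite dependence ([1], Def. 3) provides a constant $K$ such that, in each class, every $x_i$ is independent of all but at most $K$ coordinates, itself included. We need only this consequence. Bound each nonzero covariance by the average of the two variances. This gives

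$$\mathrm{Var}_h\Big(\sum a_if_i\Big)\le K\tau_h^2,\qquad\text{where}\quad \tau_h^2=\sum a_i^2\,\mathrm{Var}_hf_i . \tag{4}$$

The smallness condition is not written out in [1]. It is described there as requiring the $a_i$ to be small enough, relative to the variances, for the central limit theorem of [2]. We use the following explicit form.

**Def. 3:** Coefficients $a_i=a_i(d)$, $i\le d$, are *small* if for $h=1,2$ we have $\tau_h>0$ and, as $d\to\infty$,

(i) $\max_i|a_i|=o(\tau_h)$;

(ii) $\sum_i E_h\big[a_i^2g_i^2;\ |a_ig_i|>\varepsilon\tau_h\big]=o(\tau_h^2)$ for each $\varepsilon>0$, where $g_i=f_i-E_hf_i$.

Condition (ii) is Lindeberg's condition. By (4), both conditions follow from their versions with the standard deviation of the sum in place of $\tau_h$.

**Theorem 2.** Under the assumptions of this section, suppose that some array of coefficients is small. Then a minimal variance solution $D$ in the span of $f_1(x_1),\dots,f_d(x_d)$ satisfies $\mathrm{err}(D)\to0$. In particular (1) holds for every independent subsequence.

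**Proof:** Put $\psi(u)=u^2/(1+|u|)$, and note that $|\psi'|\le1$. Since $1-e^{-u}\ge u/(1+u)$ for $u\ge0$,

$$b_i=\int f_i\,(p_2^i-p_1^i)=\int|f_i|\,(1-e^{-|f_i|})\max(p_1^i,p_2^i)\ \ge\ E_h\psi(f_i).$$

In particular $b_i>0$. The inequality $\ln z\le z-1$ gives $E_1f_i\le0\le E_2f_i$, so $|E_hf_i|\le b_i$. Consequently

$$E_h\psi(g_i)\le E_h\psi(f_i)+|E_hf_i|\le2b_i .$$

Let $a_i$ be the small array and put $J=\sum|a_i|b_i>0$. Fix $h$ and $\varepsilon>0$. By (i), for large $d$ we have on the event $|a_ig_i|\le\varepsilon\tau_h$

$$a_i^2g_i^2=\big(|a_i|+|a_ig_i|\big)\,|a_i|\,\psi(g_i)\le2\varepsilon\tau_h|a_i|\,\psi(g_i).$$

Take expectations, sum over $i$, and use (ii) on the complementary events. This yields

$$\tau_h^2\le4\varepsilon\tau_hJ+o(\tau_h^2).$$

Since $\varepsilon$ is arbitrary, $\tau_h=o(J)$. The discriminant $L=J^{-1}\sum|a_i|f_i$ is normalized, and by (4)

$$V(L)\le K(\tau_1^2+\tau_2^2)/J^2\to0.$$

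The lemma completes the proof.

Taking the array to be the coefficients of $D$ gives Theorem 3 of [1], with smallness understood as in Def. 3.

One might instead understand smallness as (ii) alone. The outline in [1] also uses the smallness of equal weights on the independent subsequence. For those weights (ii) implies (i), because (ii) makes the variance of the first summand $o(\tau_h^2)$. So Theorem 2 applies under that reading too, whenever this step of the outline is valid. We make no claim for the case in which (ii) holds for $D$ but no array satisfies both (i) and (ii). None of this affects Theorem 1.

## V. THE COMPARISON WITH THE BAYES ERROR

We show that the $o(1)$ in (1) is necessary under the hypotheses of [1]. In both examples the classes are equally likely, all coordinates are independent, and the subsequence is the whole sequence.

For the main theorem, let $A$ be the union of the intervals $(1/(n+1),1/n)$ with $n$ odd. Let each $x_i$ be uniform on $A$ under $\omega_1$ and uniform on $[0,1]\setminus A$ under $\omega_2$. Then $B_d=0$. For large $d$ the minimal variance weights are equal. For fixed $Q$ the standardized summands are uniformly bounded, so the weights are small.

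Suppose a polynomial rule had error zero. By continuity the polynomial would equal its threshold at every point of $\{1/2,1/3,\dots\}^d$. It would then be constant, which is impossible for a normalized discriminant. Thus $\mathrm{err}(D)>B_d$ for every $d$ and $Q$, and no constant multiple of $B_d$ is an upper bound either.

For the companion theorem, put $s_i=\operatorname{sgn}x_i$. Give $x_i$ the density $e^{\mp\theta_is_i}/(2\cosh\theta_i)$ on $[-1,1]$, with the upper sign for $\omega_1$. Let $\theta_i$ alternate between two distinct positive values. Then $s_i$ has mean $\mp\tanh\theta_i$ and variance $\cosh^{-2}\theta_i$. The minimal variance rule uses the sign of $\sum s_i\sinh2\theta_i$, and its coefficients are small. The Bayes rule uses the sign of $\sum s_i\theta_i$.

The two pairs of weights are not proportional, since $\sinh(2\theta)/\theta$ is strictly increasing. For all large $d$, some sign pattern therefore gives the two sums strictly opposite signs. Every pattern has positive probability, so again $\mathrm{err}(D)>B_d$.
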